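\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Asymptotically and Minimax Optimal Bandit Resource Allocation
under General Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$ bandits whose activations use resources that are refilled at constant rates and may never be overdrawn. Burnetas, Kanavetas and Katehakis gave an asymptotically optimal policy for finitely many linear constraints. Here the constraints may be infinite in number, so that the feasible activation frequencies form a general convex set. We construct a feasible, horizon-free policy that attains the optimal coefficient of $\log n$ in the regret for almost every vector of means, and for every vector when the set is a polytope. Apart from a start-up cost, the same policy has worst-case regret $O(\kappa\sqrt n)$, where $\kappa\le\sqrt k$ is determined by the constraints. When the set is curved, policies assembled from individually feasible blocks pay an additional, explicit multiple of $\log n$. An example shows that ``almost every'' cannot be replaced by ``every''. The policy is specified for Normal rewards with known or unknown variances, for discrete rewards with finite support, and for nonparametric bounded rewards.
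\end{abstract}

\section{Introduction}

A controller activates one of $k$ independent bandits in every period and collects a reward whose distribution is unknown. Each activation draws known amounts from stocks of resources. The stocks are refilled at constant rates, unused amounts remain available, and no stock may become negative. The aim is to make the regret after $n$ periods grow as slowly as possible. For $L<k$ resources with rational costs, \citet{BKK25}, continuing the one-resource study of \citet{BKK17}, give a lower bound $M(\theta)\log n$ of the type introduced by \citet{LR85} and \citet{BK96}. Their main theorem states that a block policy, Z-UCB, attains this bound. We strengthen that theorem in two directions with a single policy. The constraints may be infinite in number, and the optimal asymptotic constant is attained together with the minimax rate.

Most work on constrained bandits determines orders of magnitude. \citet{BKS18} and, for convex constraints, \citet{AD14} obtain square-root bounds when the constraints apply to the whole horizon. Logarithmic bounds for finitely many linear constraints appear in \citet{FJ15}, \citet{LSY21}, \citet{Liu22}, \citet{KK22} and \citet{ETY25}. Several of these papers allow random costs, which we do not, but they do not identify the optimal constant. \citet{BP17} minimize a smooth, strongly convex function of the activation frequencies with cumulative error $O(\log^2n)$, and \citet{ZJ26} consider infinitely many constraints in online linear programming. Exact constants for structured problems go back to \citet{GL97}; see also \citet{CMP17} and \citet{CCG21}. Policies that are both asymptotically and minimax optimal are known for unconstrained bandits \citep{MG17,GHMS22}. \citet{KLVS21} combine asymptotic optimality with near worst-case optimality for linear bandits with finitely many actions.

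The first difference from this literature concerns curvature. In online linear optimization over a curved set, estimating the optimal point costs order $\log n$ even with full information \citep{HLGS17}. This is the same order as the cost of exploration. We show that in the present model block policies such as Z-UCB must pay both costs, while a policy that uses the accumulated stock to undo its earlier errors pays only for exploration. To our knowledge, no exact constant was previously known in this model for a constraint set other than a polytope.

The second difference is that the policy has a finite-time guarantee of the minimax order. For a polytope our asymptotic constant is an instance of the Graves--Lai program, and we do not claim its form as new. In that case the contribution is to attain it at every parameter, including ties and degenerate optima, simultaneously with the worst-case bound.

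Infinite families of constraints arise in robust allocation. If the cost vector of a resource is only known to lie in an ellipsoid, protecting the stock requires one constraint for each point of the ellipsoid. They also arise when resources are indexed by a continuum, such as location or frequency.

Theorem~\ref{th:lb} gives the lower bound, and Theorem~\ref{th:main} is the main result. Section~\ref{sec:sharp} treats block policies and shows that the exceptional null set and the worst-case rate cannot be improved in general. Section~\ref{sec:app} verifies our conditions for the three families treated by \citet{BKK25} and for nonparametric bounded rewards. The longer proofs are in the appendix.

\section{Model Formulation}

Bandit $i\in\{1,\dots,k\}$ produces i.i.d.\ rewards $X^i_1,X^i_2,\dots$, independently of the other bandits. Their law $\theta_i$ is an unknown member of a known family $\Theta_i$ and has mean $\mu_i$. Let $\theta=(\theta_i)$, $\mu=(\mu_i)$ and $\Delta=\max_i\mu_i-\min_i\mu_i$. For a vector $y$ we write $|y|=\sum_i|y_i|$. Its positive part is $y^+$, and $y_U$ is obtained by setting the coordinates outside $U$ to zero. Inequalities between vectors are coordinatewise, $e_i$ is a unit vector, and $\one=\sum_ie_i$.

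The resources are indexed by an arbitrary set $J$. Resource $j$ is refilled at rate $c^0_j$, and an activation of bandit $i$ uses $c^i_j$ units of it. Put $\delta^i_j=c^i_j-c^0_j$. Our only assumption on the costs is that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:slater}
\delta^i_j\le1\quad\text{and}\quad\delta^1_j\le-\gamma\qquad\text{for all }i\text{ and }j.
\end{equation}
For finite $J$ this says, after a change of units, that $c^1_j<c^0_j$ for every $j$, as in \citet{BKK25}. We do not need their further assumptions that costs are rational, that $L<k$, and that each bandit is either cheap in all resources or expensive in all of them.

Let $T_i(n)$ be the number of activations of bandit $i$ in the first $n$ periods. An adaptive, possibly randomized policy is \emph{feasible} if almost surely, for all $n$,
\[
T(n)\in\C:=\Big\{y\in\R^k_+:\ \sum_i\delta^i_jy_i\le0\ \text{ for all }j\in J\Big\}.
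\]
The feasible frequencies form the compact convex set $P=\{x\in\C:|x|=1\}$. By \eqref{eq:slater}, $P$ contains a neighbourhood of $e_1$ in the simplex. Conversely, by the separation theorem, every compact convex subset of the simplex with this property arises in this way.

Let $\bar x$ maximize $\sum_i\sqrt{x_i}$ over $P$, and let $\kappa\in[1,\sqrt k]$ be the maximum. Since $P$ contains a strictly positive vector, $\bar p:=\min_i\bar x_i>0$. The first-order condition reads
\begin{equation}\label{eq:kappa}
\sum_iy_i/\sqrt{\bar x_i}\le\kappa|y|\qquad(y\in\C).
\end{equation}

\subsection{Optimal Solution Under Known Parameters}

With known means the best average reward is $z(\mu)=\max_{x\in P}\mu\cdot x$. The function $z$ is convex, nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. The loss of an allocation $y\ge0$ is
\[
\rho_\mu(y)=|y|\,z(\mu)-\mu\cdot y ,
\]
written $\rho(y)$ when $\mu$ is the true mean vector. It is linear in $y$, at most $\Delta|y|$, and nonnegative on $\C$. The role of the reduced costs is played by the set
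\[
\Phi=\Phi(\mu)=\{\phi\ge0:z(\mu+\phi)=z(\mu)\}
=\{\phi\ge0:\phi\cdot y\le\rho(y)\text{ for all }y\in\C\}.
\]
This set is compact and convex, and $0\le\phi'\le\phi\in\Phi$ implies $\phi'\in\Phi$. Let $D$ consist of the bandits $i$ with $\phi_i>0$ for some $\phi\in\Phi$, and let $S$ be its complement. By convexity there is $\phi_0>0$ such that
\begin{equation}\label{eq:phi0}
2\phi_0\one_D\in\Phi,\qquad\text{and hence}\qquad\rho(y)\ge2\phi_0|y_D|\quad(y\in\C).
\end{equation}

We call $\mu$ \emph{regular} if $P$ is a polytope, or if there are an optimal solution $x^*$ with support $S$ and a constant $A_0$ such that
\begin{equation}\label{eq:growth}
|x-x^*|^2\le A_0\,\rho(x)\qquad(x\in P).
\end{equation}

\begin{lemma}\label{lem:reg}
For every $P$, Lebesgue almost every $\mu\in\R^k$ is regular. Every regular $\mu$ has an optimal solution with support $S$.
\end{lemma}

\section{Optimal Policies Under Unknown Parameters}

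\subsection{The Regret Function}

The regret of a feasible policy $\pi$ is
\[
R_\pi(\theta,n)=nz(\mu)-\sum_i\mu_i\,\E_\theta T_i(n)=\E_\theta\,\rho(T(n)).
\]
The policy is \emph{uniformly fast} (f-UF) if $R_\pi(\theta,n)=o(n^a)$ for all $\theta$ and $a>0$. We call it \emph{weakly uniformly fast} (w-UF) if
\[
\PP_\theta\{\rho(T(n))\ge\epsilon n\}=o(n^{a-1})\qquad\text{for all }\theta\text{ and all }a,\epsilon>0 .
\]
By Markov's inequality every f-UF policy is w-UF. We prove optimality within the larger class, because the smaller one can be empty when $P$ is not a polytope (Proposition~\ref{prop:cantor}).

\subsection{Lower Bound for the Regret}

Let $I$ denote the Kullback--Leibler divergence, and put
\[
K_i(h)=\inf\{I(\theta_i,\theta_i'):\ \theta'_i\in\Theta_i\text{ has mean at least }\mu_i+h\},\qquad h\in\R,
\]
with $\inf\emptyset=\infty$. In weighted sums of divergences we use the convention $0\cdot\infty=\infty$. Let $\N$ be the set of $\eta\in\R^k_+$ such that
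\begin{equation}\label{eq:suff}
\sum_{i\in D}\eta_iK_i(h_i)\ge1\quad\text{for every }h\ge0\text{ with }h_S=0\text{ and }h\notin\Phi .
\end{equation}
The set $\N$ is closed and convex, and $\eta'\ge\eta\in\N$ implies $\eta'\in\N$. Define
\[
M^*(\theta)=\inf_{\eta\in\N}\ \max_{\phi\in\Phi}\ \phi\cdot\eta .
\]

\begin{lemma}\label{lem:dual}
(i) $M^*(\theta)=\inf\{\rho(u):u\in\C\cap\N\}=\max_{\phi\in\Phi}\inf_{\eta\in\N}\phi\cdot\eta$.

(ii) Suppose that $J$ is finite, that the dual linear program has a unique solution with reduced costs $\phi^B_i$, and that each $K_i$ is continuous. Then $M^*(\theta)=\sum_{i\in D}\phi^B_i/K_i(\phi^B_i)$.
\end{lemma}

The sum in (ii) is the constant $M(\theta)$ of \citet{BKK25}. When the dual solution is not unique, that sum can depend on the chosen basis $B$, whereas $M^*(\theta)$ involves no such choice.

\begin{theorem}\label{th:lb}
Let $\pi$ be w-UF and let $\theta$ be arbitrary. Every finite limit point of $\E_\theta T_D(n)/\log n$ belongs to $\N$, and
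\[
\liminf_{n\to\infty}\frac{R_\pi(\theta,n)}{\log n}\ge M^*(\theta).
\]
\end{theorem}

\begin{proof}
Take $h$ as in \eqref{eq:suff} with all $K_i(h_i)$ finite. Let $\theta'$ agree with $\theta$ on $S$ and satisfy $\mu'_i\ge\mu_i+h_i$ and $I(\theta_i,\theta'_i)<\infty$ on $D$. Then $z(\mu')=z(\mu)+2\epsilon$ with $\epsilon>0$. By \eqref{eq:phi0} there is $A>0$ such that $\rho_{\mu'}(y)\ge2\epsilon|y|-A\rho(y)$ on $\C$. The event $F_n=\{\rho(T(n))<\epsilon n/A\}$ therefore has $\PP_\theta(F_n)\to1$ and $\PP_{\theta'}(F_n)=o(n^{a-1})$ for all $a>0$. The standard change of measure inequality \citep{GMS19} gives
\[
\sum_{i\in D}\E_\theta T_i(n)\,I(\theta_i,\theta'_i)
\ge\PP_\theta(F_n)\log\frac1{\PP_{\theta'}(F_n)}-\log2\ge(1-o(1))\log n .
\]
Passing to a limit point and then taking the infimum over $\theta'$ yields \eqref{eq:suff}. Along any subsequence on which $R_\pi(\theta,n)/\log n$ is bounded, so is $\E_\theta T_D(n)/\log n$, by \eqref{eq:phi0}. The second claim now follows from $R_\pi(\theta,n)\ge\max_{\phi\in\Phi}\phi\cdot\E_\theta T_D(n)$.
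\end{proof}

\subsection{Plans and Plan Based Policies}

A \emph{plan} is a coordinatewise nondecreasing sequence of points $Y\in\C$ that starts at $0$ and satisfies $|Y|\to\infty$. The successor of $Y$ may depend on the first $s_i=\lfloor Y_i\rfloor+1$ rewards of each bandit $i$. The increments of a plan are \emph{not} required to lie in $\C$.

A plan is executed as follows. First activate bandit $1$ for $n_0=\lceil k/\gamma\rceil$ periods; these rewards are not used for estimation. Next activate every bandit once. Then move along the polygonal path through the points of the plan, and activate bandit $i$ whenever $Y_i$ reaches a new integer, breaking ties in any order.

\begin{lemma}\label{lem:plan}
The resulting policy is feasible. For every $n$ there is a point $Y$ of the path with $|Y|\le n$ and $\rho(T(n))\le\rho(Y)+3\Delta k/\gamma$.
\end{lemma}

\begin{proof}
For $n\le n_0$ take $Y=0$. Afterwards $T(n)=n_0e_1+Y+d$, with $Y$ on the path and $d\in[0,1]^k$. By convexity $Y\in\C$, so $\sum_i\delta^i_jT_i(n)\le-n_0\gamma+k\le0$. Also $\rho(T(n))\le\rho(Y)+\Delta(n_0+k)$, and $n_0+k\le3k/\gamma$.
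\end{proof}

\subsection{Asymptotically and Minimax Optimal Revision UCB Policy}

Let $\hat\mu_{i,s}$ be the average of the first $s$ rewards of bandit $i$. The policy uses statistics $\Lambda_{i,s}(m)\in[0,\infty]$ of those rewards, which measure the evidence that $\mu_i<m$. They are nondecreasing and left-continuous in $m$, and vanish for $m\le\hat\mu_{i,s}$. Explicit choices are given in Section~\ref{sec:app}. We write $\hat\mu_i$ and $\Lambda_i$ for the values at the current sample size $s_i$, and put $\beta_r=r+2\log r+k$.

The plan is kept as a sum $Y=Y^0+\sum_bY^b$ of \emph{accounts} in $\C$, all initially zero. The account $Y^0$ records exploration. For each nonempty set $b$ of bandits, the account $Y^b$ is supported in $b$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{R-UCB POLICY $\pi^*$.} In each round $r=1,2,\dots$ perform two steps.

\smallskip
\textbf{Step 1.} Call $u\in\C$ \emph{admissible} if $|u|\le r^{1/8}$ and $z(\hat\mu+g)\le z(\hat\mu)+r^{-1/8}$ for every $g\ge0$ such that
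\begin{equation}\label{eq:test}
g_i=0\ \text{ whenever }u_i\ge\log r,\qquad
\sum_iu_i\Lambda_i(\hat\mu_i+g_i)/s_i\le1 .
\end{equation}
Let $u_r$ minimize $\rho_{\hat\mu}$ to within $1/r$ among the admissible vectors, or let $u_r=0$ if there are none. Add $u_r+r^{-1/2}\bar x$ to $Y^0$.

\smallskip
\textbf{Step 2.} While $|Y|<e^r$, make the following \emph{move}. Maximize
\begin{equation}\label{eq:index}
\lambda\cdot x-\frac{e^{-r/2}}{k}\,\#\supp x
\end{equation}
over $x\in P$ and over $\lambda$ satisfying
\begin{equation}\label{eq:region}
\hat\mu_i\le\lambda_i\le\hat\mu_i+(e^r\bar x_i)^{1/4}s_i^{-3/4}\ \text{ for all }i,
\qquad\sum_i\Lambda_i(\lambda_i)\le\beta_r ,
\end{equation}
choosing $x$ to be an extreme point of $P$. Let $b=\supp x$.

(i) \emph{Revision.} If $Y_i\ge e^{r/2}$ and $x_i/2\le Y_i/|Y|\le2x_i$ for every $i\in b$, put $w=|Y|x$ and \emph{replace} $Y^b$ by $3w$.

(ii) \emph{Unit move.} Otherwise put $w=x$ and add $w$ to $Y^b$.
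}}
\medskip

The maximum exists because \eqref{eq:index} is upper semicontinuous on a nonempty compact set. It is attained at an extreme point because $\{x\in P:\supp x\subseteq b\}$ is a face of $P$. All selections are taken to be measurable.

Before a revision we have $Y^b\le2w$. Every move therefore increases $Y$ by a vector between $w$ and $3w$, increases $\rho(Y)$ by at most $3\rho(w)$, and has $w_i\le2s_i$. By induction, $e^{r-1}\le|Y|<e^r$ at the start of a move of round $r$, and $e^r\le|Y|\le4e^r$ at the end of the round. Thus the two steps define a plan.

\begin{remark}
Step 1 solves an estimated lower bound program, as in \citet{CMP17}. A joint divergence constraint is used by \citet{CTPL15}. Combining it with an index of the kind introduced by \citet{AB09} is in the spirit of \citet{GHMS22}, and the sum $\sum_i\sqrt{x_i}$ is familiar from \citet{ZLW19}. Curvature is handled by the two remaining devices. A revision aligns a whole account with the newest solution, so that estimation errors do not accumulate. The penalty in \eqref{eq:index} removes very small spurious coordinates, which would prevent revisions.
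\end{remark}

We impose the following conditions for every $i$ and every $\theta_i\in\Theta_i$. They replace conditions (C1)--(C3) of \citet{BKK25}, and they do not involve the constraints.

\medskip
\noindent\textbf{(A1)} The law $\theta_i$ has finite moments of all orders, and $K_i:\R\to[0,\infty]$ is continuous.

\smallskip
\noindent\textbf{(A2)} $\E\exp\{\sup_s\Lambda_{i,s}(\mu_i)\}\le2$.

\smallskip
\noindent\textbf{(A3)} For each $h$, $\Lambda_{i,s}(\mu_i+h)/s\to K_i(h)$ almost surely. For each $h>0$ there is $c_0>0$ such that $\PP\{\Lambda_{i,s}(\mu_i+h)<c_0s\}=O(s^{-p})$ for every $p$.

\begin{theorem}\label{th:main}
Under \eqref{eq:slater} and (A1)--(A3), the policy $\pi^*$ is feasible and w-UF, and it has both of the following properties.

(i) For every $\theta$ whose mean vector is regular,
\[
\lim_{n\to\infty}\frac{R_{\pi^*}(\theta,n)}{\log n}=M^*(\theta)<\infty .
\]
This covers almost every mean vector for every $P$, and every $\theta$ if $J$ is finite.

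(ii) There is a universal constant $c$ such that, for every $n$ and every $\theta$ with $\Delta\le1$ and $\max_i\E(X^i_1-\mu_i)^4\le3$,
\[
R_{\pi^*}(\theta,n)\le c\,\kappa\sqrt n+3k/\gamma\le c\sqrt{kn}+3k/\gamma .
\]
\end{theorem}

\begin{proof}
Feasibility is Lemma~\ref{lem:plan}. Let $\rho_r$ be the largest value of $\rho(Y)$ in the first $r$ rounds, and let $r_n=\lfloor\log n\rfloor+1$. Since $e^{r_n}>n$, the same lemma gives
\begin{equation}\label{eq:reduce}
\rho(T(n))\le\rho_{r_n}+3\Delta k/\gamma .
\end{equation}
Lemma~\ref{lem:round} in the appendix shows that, for every $\theta$,
\begin{equation}\label{eq:global}
\rho_r\le4\Delta e^\tau+2\Delta r^2+3\sum_{q\le r}e^{q/2}Q_q ,
\end{equation}
where $\E e^\tau\le3$ and $Q=\sup_qQ_q/q$ has finite moments of all orders. Markov's inequality gives $\PP\{\rho(T(n))\ge\epsilon n\}=O(1/n)$, so $\pi^*$ is w-UF. Under the hypotheses of (ii), that lemma also bounds $\E Q_q$ by a universal multiple of $\kappa$. Taking expectations in \eqref{eq:reduce} and \eqref{eq:global} proves (ii).

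Now let $\mu$ be regular. By (A3) we have $K_i(\phi_0)>0$, so by \eqref{eq:phi0} a large multiple of $\one$ lies in $\N$, and $M^*(\theta)<\infty$. Lemmas~\ref{lem:explore} and~\ref{lem:moves} in the appendix bound the losses of $Y^0$ and of $Y-Y^0$. Together they give
\[
\limsup_{r\to\infty}\rho_r/r\le M^*(\theta)\quad\text{a.s.},\qquad
\E\sup_r\rho_r/r<\infty .
\]
The reverse Fatou lemma and \eqref{eq:reduce} give the upper bound in (i). The lower bound is Theorem~\ref{th:lb}.
\end{proof}

\subsection{Regret of Block Based Policies and Sharpness}\label{sec:sharp}

Call a feasible policy \emph{block based} if for each $n$ there are $P$-valued vectors $x_1,\dots,x_n$, with $x_t$ a function of the history before period $t$ and of the policy's randomization, such that
\[
\E_\theta\Big[T(n)-\sum_{t\le n}x_t\Big]=o(\log n)\qquad\text{for all }\theta .
\]
This includes every policy that, like Z-UCB, concatenates blocks of bounded length whose compositions lie in $\C$ and are fixed when the block begins: let $x_t$ be the frequency vector of the current block.

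In the next three statements the rewards are Normal with known variances $\sigma_i^2$ and arbitrary real means. Second derivatives of $z$ are those of its second-order Taylor expansion, which exists almost everywhere by Alexandrov's theorem.

\begin{theorem}\label{th:block}
If $\pi$ is block based and w-UF, then for almost every $\mu$,
\[
\limsup_{n\to\infty}\frac{R_\pi(\theta,n)}{\log n}\ge M^*(\theta)+\Gamma(\mu),
\qquad
\Gamma(\mu)=\frac12\sum_{i\in S}\sigma_i^2\,\frac{\partial_{ii}z(\mu)}{\partial_iz(\mu)} .
\]
\end{theorem}

The almost-everywhere form of this bound parallels the coding bound of \citet{Ris84}. As an example, take $k=3$ and $J=[0,\pi/2]$, with $(c^1_j,c^2_j,c^3_j)=(0,\cos j,\sin j)$ and $c^0_j=1/2$. Then $P$ is given by $x_2^2+x_3^2\le1/4$. When $\mu_2,\mu_3>\mu_1$,
\[
z(\mu)=\mu_1+\tfrac12\sqrt{(\mu_2-\mu_1)^2+(\mu_3-\mu_1)^2}.
\]
Every such $\mu$ is regular, with $D=\emptyset$, $M^*(\theta)=0$ and $\Gamma(\mu)>0$. Thus $\pi^*$ has regret $o(\log n)$ throughout this region, whereas a block based w-UF policy can achieve this only on a null subset.

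\begin{proposition}\label{prop:cantor}
For $k=3$ and unit variances, there are constraints satisfying \eqref{eq:slater} with the following property. Every feasible policy has a $\theta$ at which $R_\pi(\theta,n)>n^{1/6}$ for infinitely many $n$.
\end{proposition}

\begin{proposition}\label{prop:minimax}
Suppose that the variances are $1$, that there are $L<\infty$ resources, that $c^1_j\le c^i_j$ for all $i,j$, and that $\kappa\ge2L+3$. For all large $n$, every feasible policy has a $\theta$ with $\Delta\le1$ and
\[
R_\pi(\theta,n)\ge\frac{\kappa-1}{4(L+1)}\sqrt n .
\]
\end{proposition}

Hence an exceptional set is unavoidable in Theorem~\ref{th:main}(i). Taking $L=0$ shows that the order $\sqrt{kn}$ in (ii) cannot be improved. For each fixed $L$, the order $\kappa\sqrt n$ is correct for every cost table covered by Proposition~\ref{prop:minimax}.

\section{Applications}\label{sec:app}

We drop the index $i$. In each case we give an empirical divergence $\hat K_s(m)$ that is nondecreasing, left-continuous and zero for $m\le\hat\mu_s$, and that satisfies
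\begin{equation}\label{eq:mgf}
\E\exp\{(s-2)\hat K_s(\mu)\}\le(s+1)^2\qquad(s\ge3).
\end{equation}
We then set $\Lambda_1=\Lambda_2=0$ and, for $s\ge3$,
\[
\Lambda_s(m)=\big[(s-2)\hat K_s(m)-4\log(s+1)\big]^+ .
\]
Condition (A2) follows, since $\E\exp\{\sup_s\Lambda_s(\mu)\}\le1+\sum_{s\ge3}(s+1)^{-2}\le2$. It suffices to check (A3) with $\hat K_s$ in place of $\Lambda_s/s$.

\subsection{Normal Distributions with Known Variances}

Let the mean range over $\R$ or over $(0,\infty)$. Then $K(h)=(h^+)^2/(2\sigma^2)$, so (A1) holds. Take $\hat K_s(m)=((m-\hat\mu_s)^+)^2/(2\sigma^2)$. Since $2s\hat K_s(\mu)$ is bounded by a $\chi^2_1$ variable, the left side of \eqref{eq:mgf} is at most $\sqrt{s/2}$. The strong law and the Normal tail bound give (A3).

\subsection{Normal Distributions with Unknown Variances}

Let the variance also range over $(0,\infty)$. Minimizing over the alternative variance gives $K(h)=\frac12\log(1+(h^+)^2/\sigma^2)$, so (A1) holds. With $\hat\sigma_s^2=s^{-1}\sum_{t\le s}(X_t-\hat\mu_s)^2$, take
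\[
\hat K_s(m)=\tfrac12\log\big(1+((m-\hat\mu_s)^+)^2/\hat\sigma_s^2\big).
\]
The use of the factor $s-2$ for this family is due to \citet{CHK18}. The ratio $U=\hat\sigma_s^2/(\hat\sigma_s^2+(\hat\mu_s-\mu)^2)$ has the Beta$(\frac{s-1}2,\frac12)$ law. Hence the left side of \eqref{eq:mgf} is at most
\[
\E U^{-(s-2)/2}=\mathrm B(\tfrac12,\tfrac12)\big/\mathrm B(\tfrac{s-1}2,\tfrac12)\le\pi(s-1)/2 .
\]
Fixed deviations of $\hat\mu_s$ and $\hat\sigma_s^2$ from their limits have exponentially small probability, which gives (A3).

\subsection{Bounded Distributions and Discrete Distributions}

Let $\Theta$ consist of all laws on $[0,1]$ with mean less than $1$. Other intervals reduce to this one by an affine map. \citet{HT10} show that, for $m=\mu+h<1$,
\begin{equation}\label{eq:HT}
K(h)=\max_{0\le v\le1}\E\log\Big(1-v+v\,\frac{1-X}{1-m}\Big).
\end{equation}
For $m\ge1$ we have $K(h)=\infty$. The same formulas hold for the family of strictly positive laws on a given finite set with at least two points and largest point $1$. Indeed, moving to $1$ the mass that an alternative puts outside that set neither lowers its mean nor raises the divergence.

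For $m<1$ let $\hat K_s(m)$ be \eqref{eq:HT} evaluated at the empirical law. For $m\ge1$ let it be $\infty$ if $m>\hat\mu_s$, and $0$ otherwise.

Restricting $v$ to $[0,1-\epsilon]$ changes either maximum by at most $|\log(1-\epsilon)|$. On this range the integrand is bounded and Lipschitz in $(v,m)$, locally in $m<1$. This gives the continuity of $K$ for $m<1$, and the almost sure convergence of $\hat K_s$. Taking $v=1/2$ shows that $K\to\infty$ as $m\uparrow1$, so (A1) holds. If $\mu<m<1$, the expectation in \eqref{eq:HT} is positive for a small fixed $v$. Hoeffding's inequality and monotonicity in $m$ then complete (A3).

For \eqref{eq:mgf} we use the mixture argument of \citet{CO96}; see also \citet{AJK21}. The function $F(v)=\prod_{t\le s}(1-v+v\frac{1-X_t}{1-\mu})$ has mean $1$ for each $v$. It is a nonnegative combination of the functions $v^l(1-v)^{s-l}$, each of which is at most $\binom sl^{-1}=(s+1)\int_0^1u^l(1-u)^{s-l}du$. Hence $e^{s\hat K_s(\mu)}=\max_vF(v)\le(s+1)\int_0^1F$, and \eqref{eq:mgf} follows.

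\section{Conclusions}

When unused resources can be stored, curvature of the constraint set adds nothing to the logarithmic regret at almost every mean vector. The optimal coefficient is the cost of exploration alone, and it is compatible with the minimax rate. Attaining it requires leaving the class of block based policies. Our results concern known, deterministic costs. We make no claim of computational efficiency, since the optimization problems in the policy are not convex, and we give no rate of convergence in Theorem~\ref{th:main}(i).

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By \eqref{eq:phi0}, optimal solutions are supported in $S$. Suppose $P$ is a polytope. If no optimal vertex uses bandit $i$, a small increase of $\mu_i$ leaves $z$ unchanged, so $i\in D$. The average of the optimal vertices therefore has support $S$.

For general $P$, at almost every $\mu$ the function $z$ has a second-order expansion, and $x^*=\nabla z(\mu)$ is the unique optimal solution. Since $z$ is Lipschitz, there is $A$ with $z(\mu+h)\le z(\mu)+x^*\cdot h+A\|h\|_\infty^2$ for all $h$. For $x\in P$ this gives $\rho(x)\ge h\cdot(x-x^*)-A\|h\|_\infty^2$. Maximizing over $h$ yields \eqref{eq:growth} with $A_0=4A$.

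Suppose that $x^*_i=0$ for some $i\in S$. Then the convex nondecreasing function $v\mapsto z(\mu+ve_i)$ has derivative zero at $0$ and exceeds $z(\mu)$ for every $v>0$. Each line parallel to $e_i$ contains at most one such $\mu$. These points form a Borel set, which is null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(i) For $\phi\ge0$, the infimum of $\rho(u)-\phi\cdot u$ over the cone $\C$ is $0$ if $\phi\in\Phi$ and $-\infty$ otherwise. Large multiples of $\bar x$ strictly dominate any $\eta$. Lagrange duality therefore gives
\[
\inf\{\rho(u):u\in\C,\ u\ge\eta\}=\max_{\phi\in\Phi}\phi\cdot\eta .
\]
This proves the first equality. The second is the minimax theorem for a bilinear function, with $\Phi$ compact and convex and $\N$ convex.

(ii) A vector $\phi\ge0$ lies in $\Phi$ exactly when the dual program for $\mu+\phi$ has a feasible point of value $z(\mu)$. Such a point is dual optimal for $\mu$, so $\Phi=\prod_i[0,\phi^B_i]$. By continuity, \eqref{eq:suff} is then equivalent to $\eta_i\ge1/K_i(\phi_i^B)$ for all $i\in D$.
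\end{proof}

\subsection{Analysis of the R-UCB Policy}

The letter $A$ denotes a finite deterministic constant that depends only on $\theta$ and the model, and may change between occurrences. In a move we write $h=\lambda-\mu$. The inequalities of Doob and of Marcinkiewicz and Zygmund give, for $p\ge2$ and $v>0$,
\begin{equation}\label{eq:doob}
\E\max_{v\le s<2v}\big(\sqrt s\,|\hat\mu_{i,s}-\mu_i|\big)^p\le c_p\,\E|X^i_1-\mu_i|^p ,
\end{equation}
where $c_p$ depends only on $p$ and an empty maximum is zero.

\begin{lemma}\label{lem:round}
For every $\theta$ there are random variables $\tau$ and $Q_r$ for which \eqref{eq:global} holds, $\E e^\tau\le3$, and $Q=\sup_rQ_r/r$ has finite moments of all orders. If the fourth central moments are at most $3$, then $\E Q_r$ is at most a universal multiple of $\kappa$. Every move of a round $r>\tau$ satisfies
\begin{equation}\label{eq:opt}
\rho(x)\le h\cdot x+e^{-r/2}Q_r .
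\end{equation}
\end{lemma}

\begin{proof}
Let $G=\sum_i\sup_s\Lambda_{i,s}(\mu_i)$. Let $\tau$ be the last $r$ with $G>\beta_r$, or $0$ if there is none. By (A2) and independence, $\PP\{\tau\ge r\}\le2^ke^{-\beta_r}\le e^{-r}r^{-2}$. Hence $\E e^\tau\le3$.

Fix $r$, put $m_i=e^r\bar x_i$, and define
\[
Z_i=1+\sup_s\sqrt s\,|\hat\mu_{i,s}-\mu_i|\,\min\{s/m_i,\,m_i/s\}^{1/16}.
\]
Apply \eqref{eq:doob} with $v=2^lm_i$ and sum over $l\in\mathbb Z$. This bounds each moment of $Z_i$ uniformly in $r$. Under the fourth moment hypothesis it bounds $\E Z_i^4$ by a universal constant.

Write $y=s_i/m_i$. The interval in \eqref{eq:region} has length $m_i^{-1/2}y^{-3/4}$, and
\[
|\hat\mu_i-\mu_i|\le Z_im_i^{-1/2}\max\{y^{-9/16},y^{-7/16}\}.
\]
Consequently
\begin{equation}\label{eq:hup}
h_i\le2Z_im_i^{-1/2}f(s_i/m_i),\qquad f(y)=y^{-3/4}+y^{-1/4}.
\end{equation}
Moreover, $\mu_i$ exceeds the upper end of the interval by at most $Z_i^4m_i^{-1/2}$. This is immediate for $y\ge1$. For $y<1$ a positive excess requires $y^{-3/16}<Z_i$, and then $Z_iy^{-9/16}<Z_i^4$.

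Let $r>\tau$, and let $\lambda'_i$ be the point of the interval nearest to $\mu_i$. Then $\Lambda_i(\lambda'_i)\le\Lambda_i(\mu_i)$, so $\lambda'$ satisfies \eqref{eq:region}. Compare $(\lambda,x)$ with $(\lambda',x^o)$ in \eqref{eq:index}, where $x^o$ is a fixed optimal solution. We obtain
\begin{equation}\label{eq:opt2}
\rho(x)\le h\cdot x+e^{-r/2}Q'_r,\qquad Q'_r=1+\sum_ix^o_iZ_i^4/\sqrt{\bar x_i}.
\end{equation}

We now sum over the moves of round $r$. Let $m_iy_i$ be the value of $Y_i$ at the end of the round. The intervals $[Y_i,Y_i+w_i)$ of different moves are disjoint subsets of $[0,m_iy_i]$. A point $v$ of such an interval satisfies $v\le3s_i$, so $f(s_i/m_i)\le3f(v/m_i)$. By \eqref{eq:hup},
\[
\sum_{\rm moves}h_iw_i\le6Z_i\sqrt{m_i}\int_0^{y_i}f
\le32\sqrt{m_i}\,Z_i\max\{1,y_i\}^{3/4}\le32\sqrt{m_i}\,(Z_i^4+y_i).
\]
By \eqref{eq:kappa}, $\sum_i\sqrt{m_i}\,y_i\le4\kappa e^{r/2}$. Also $\sum_{\rm moves}|w|\le4e^r$. Hence \eqref{eq:opt2} gives
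\[
\sum_{\rm moves}\rho(w)\le e^{r/2}Q_r,\qquad
Q_r:=4Q'_r+32\sum_i\sqrt{\bar x_i}\,Z_i^4+128\kappa ,
\]
and it also implies \eqref{eq:opt}. Using \eqref{eq:kappa} again, $\E Q_r\le168\,\kappa\max_i\E Z_i^4$. For $p\ge2$ we have $\E Q^p\le\sum_rr^{-p}\E Q_r^p<\infty$.

Finally, $\rho(Y)\le4\Delta e^\tau$ until the end of round $\tau$, and Step 1 adds total mass at most $2r^2$ in $r$ rounds. A move adds loss at most $3\rho(w)$. This proves \eqref{eq:global}.
\end{proof}

For the next three lemmas $\mu$ is regular, $x^*$ is an optimal solution with support $S$, and $p_*=\min_{i\in S}x^*_i$. If $P$ is a polytope, let $\Delta_0>0$ be a lower bound for the positive values of $\rho$ at vertices, and put $\epsilon_0=\min\{\phi_0,\Delta_0/2\}$. Otherwise put $\epsilon_0=\phi_0$. By (A3) there are $c_0>0$ and a random integer $N\ge1$ with finite moments of all orders such that
\begin{equation}\label{eq:N}
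\Lambda_{i,s}(\mu_i+\epsilon_0)\ge c_0s\qquad\text{for all }i\text{ and }s\ge N .
\end{equation}
Applying \eqref{eq:doob} with $v=2^l$ and $p>4$, and summing over $l\ge0$, shows that
\[
V=1+\max_i\sup_s\frac{\sqrt s\,|\hat\mu_{i,s}-\mu_i|}{(1+\log s)^{1/4}}
\]
also has finite moments of all orders.

We work on the almost sure event on which $\tau,Q,N,V$ are finite and the convergence in (A3) holds for all rational $h$. On this event, monotonicity of $\Lambda_{i,s}$ and continuity of $K_i$ give
\begin{equation}\label{eq:cc}
\Lambda_{i,s}(m)/s\to K_i(v)\qquad\text{whenever }s\to\infty\text{ and }m\to\mu_i+v .
\end{equation}

\begin{lemma}\label{lem:margin}
Let $\eta\in\N$, $\delta>0$ and $D'\subseteq D$. Consider a sequence of vectors $\lambda$ and sample sizes $s_i\to\infty$ along which
\[
\limsup\sum_{i\in D'}(\eta_i+\delta)\Lambda_{i,s_i}(\lambda_i)/s_i\le1 .
\]
There is $\epsilon>0$ such that $(\lambda-\mu)^+_{D'}\in(1-\epsilon)\Phi$ for infinitely many terms.
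\end{lemma}

\begin{proof}
Let $\bar g$ exceed every coordinate of every vector in $\Phi$. Let $g$ be $(\lambda-\mu)^+_{D'}$ with its coordinates truncated at $\bar g$, and pass to a subsequence on which $g\to g^*$. If $g^*_i>0$, then eventually $\lambda_i\ge\mu_i+g_i$. Otherwise $K_i(g_i^*)=0$. So \eqref{eq:cc} gives $\sum_{i\in D}(\eta_i+\delta)K_i(g^*_i)\le1$.

It follows that all $K_i(g_i^*)$ are finite and that $\sum_{i\in D}\eta_iK_i(g^*_i)<1$. By continuity this strict inequality persists at $g^*+\epsilon'\one_D$ for some $\epsilon'>0$. By \eqref{eq:suff}, that vector lies in $\Phi$. Thus the truncation is eventually inactive, and for small $\epsilon$ we eventually have $g\le(1-\epsilon)(g^*+\epsilon'\one_D)$.
\end{proof}

\begin{lemma}\label{lem:explore}
Let $Y^0(r)$ be the exploration account after Step 1 of round $r$. Almost surely the following hold:

(a) $\limsup_r\rho(Y^0(r))/r\le M^*(\theta)$;

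(b) $Y^0_D(r)/r$ is bounded, and all its limit points lie in $\N$;

(c) $Y^0_i(r)/r\to\infty$ for $i\in S$.

\noindent Moreover, $\sup_r\rho(Y^0(r))/r$ is integrable.
\end{lemma}

\begin{proof}
At the start of round $r$ we have $s_i\ge\bar p\sqrt{r-1}$, and hence $\|\hat\mu-\mu\|_\infty\le AVr^{-1/5}$. For every admissible $u'$ it follows that
\begin{equation}\label{eq:compare}
\rho(u_r)\le\rho(u')+r^{-1}+AVr^{1/8-1/5}.
\end{equation}
We also note that
\begin{equation}\label{eq:pass}
g_S=0\ \text{ and }\ (\hat\mu+g-\mu)^+_D\in\Phi
\quad\Longrightarrow\quad z(\hat\mu+g)\le z(\hat\mu)+2\|\hat\mu-\mu\|_\infty .
\end{equation}
The last term is at most $r^{-1/8}$ once $r\ge AV^{14}$.

Fix $u\in\C\cap\N$ and $\delta>0$, and let $u'=u+\delta\bar x+(\log r)x^*/p_*$. Every $g$ satisfying \eqref{eq:test} for $u'$ has $g_S=0$. Suppose $u'$ were inadmissible for infinitely many $r$. Apply Lemma~\ref{lem:margin}, with $\eta=u$ and $D'=D$, to the violating vectors $\lambda=\hat\mu+g$. Together with \eqref{eq:pass} this gives a contradiction. So $u'$ is eventually admissible. Since $\rho(u')=\rho(u)+\delta\rho(\bar x)$, inequality \eqref{eq:compare} and Lemma~\ref{lem:dual} show that $\limsup_r\rho(u_r)\le M^*(\theta)$. By \eqref{eq:phi0}, $(u_r)_D$ is bounded.

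Suppose that a limit point $\eta$ of $(u_r)_D$ is not in $\N$. Then some $g\ge0$ with $g_S=0$ has $z(\mu+g)>z(\mu)$ and $\sum_{i\in D}\eta_iK_i(g_i)<1$. By \eqref{eq:cc}, this $g$ contradicts the admissibility of $u_r$ far along the subsequence.

Suppose next that $u_{r,i}$ stays bounded along a subsequence for some $i\in S$. For small $\epsilon>0$, the vector $g=\epsilon e_i$ gives the same contradiction. Indeed, $K_i(\epsilon)\to0$ as $\epsilon\to0$, and $z(\mu+\epsilon e_i)>z(\mu)$.

We have proved (a)--(c) with $u_r$ in place of $Y^0(r)/r$. They pass to the averages because $\rho$ is linear, $\N$ is closed and convex, and $\sum_{q\le r}q^{-1/2}=o(r)$.

For integrability take $u'=2\bar x/(c_0\bar p)+(\log r)x^*/p_*$. If all $s_i\ge N$, then by \eqref{eq:N} every $g$ satisfying \eqref{eq:test} for $u'$ has $g_S=0$ and $\hat\mu_i+g_i<\mu_i+\phi_0$ on $D$. By \eqref{eq:pass}, $u'$ is admissible for all $r\ge r_1:=A(V+N)^{14}$. For $r<r_1$ we have $\rho(u_r)\le\Delta r_1$. Hence $\sup_r\rho(u_r)\le\Delta r_1+AV$, which is integrable.
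\end{proof}

\begin{lemma}\label{lem:moves}
Let $W=Y-Y^0$, and let $\Psi_r$ be the largest value of $\rho(W)$ in the first $r$ rounds. Then $\Psi_r/r\to0$ almost surely, and $\sup_r\Psi_r/r$ is integrable.
\end{lemma}

\begin{proof}
Put $\ell_r=N+\beta_r/c_0$. By \eqref{eq:region} and \eqref{eq:N}, in every move of round $r$,
\begin{equation}\label{eq:crude}
s_i>\ell_r\quad\Longrightarrow\quad h_i<\epsilon_0 .
\end{equation}
Since $W$ is nondecreasing, for every $a\ge0$ we have
\begin{equation}\label{eq:count}
\sum_{\text{unit moves starting with }W_i\le a}x_i\ \le\ a+1 .
\end{equation}

For a move of round $r$ let $D_\delta=\{i\in D:W_i\ge\delta r\}$. We claim that for every $\delta>0$ there is a possibly random $\epsilon(\delta)\in(0,1/2]$ such that
\begin{equation}\label{eq:inside}
h^+_{D_\delta}\in(1-\epsilon(\delta))\Phi\qquad\text{in all but finitely many moves.}
\end{equation}
Otherwise choose a sequence of moves with $r\to\infty$, the $l$-th of which violates the inclusion with $\epsilon=1/l$. By Lemma~\ref{lem:explore}(b) we may assume that $D_\delta$ is constant along the sequence and that $Y^0_D/r\to\eta\in\N$. On $D_\delta$ we have $s_i\ge Y^0_i+\delta r$, and $\beta_r/r\to1$. So Lemma~\ref{lem:margin} applies and gives a contradiction.

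Let $r_0$ be the least $r$ with $e^r\ge A_1\{e^\tau+(V+Q+N)^{A_1}\}$, where $A_1$ is a large deterministic constant. Then $\E e^{r_0}<\infty$, and $\rho(W)\le4\Delta e^{r_0}$ before round $r_0$. Each smallness requirement imposed below for $r\ge r_0$ is met by taking $A_1$ large. It compares either a positive power of $e^r$ with a polynomial in $r,V,Q,N$, or $e^r$ with a multiple of $e^\tau$. From now on $r\ge r_0$. In particular $r>\tau$ and $\ell_r<e^{r/2}$, so a move that uses a bandit with $s_i\le\ell_r$ is a unit move.

\smallskip
\emph{Case 1: $P$ is a polytope.} Moves with $\rho(x)=0$ do not increase $\rho(W)$. In any other move $\rho(x)\ge\Delta_0$. Also $\rho(x)\le Ax_i$ for each $i\in b$, since there are finitely many vertices. By \eqref{eq:opt}, such a move has $h\cdot x\ge\Delta_0/2$. By \eqref{eq:crude} it uses a bandit with $W_i\le s_i\le\ell_r$, so it is a unit move. Now \eqref{eq:count} gives $\Psi_r\le4\Delta e^{r_0}+A(\ell_r+1)$, which proves integrability.

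For $i\in S$, Lemma~\ref{lem:explore}(c) gives $\Lambda_i(\lambda_i)/s_i\le\beta_r/Y_i^0\to0$. Since $K_i>0$ on $(0,\infty)$, it follows that $h_i^+\to0$. If $b\subseteq S\cup D_\delta$, then \eqref{eq:opt} and \eqref{eq:inside} give $\epsilon(\delta)\rho(x)\le o(1)$, which eventually forces $\rho(x)=0$. So all but finitely many moves with $\rho(x)>0$ use a bandit with $W_i<\delta r$. By \eqref{eq:count}, $\limsup_r\Psi_r/r\le A\delta$, and $\delta$ is arbitrary.

\smallskip
\emph{Case 2: $P$ is not a polytope, so that \eqref{eq:growth} holds.} By \eqref{eq:global} and \eqref{eq:growth}, every move starts with $\big|Y/|Y|-x^*\big|\le p_*/4$. For $i\in S$ we thus have $Y_i\ge\frac34p_*e^{r-1}\ge e^{r/2}$, and \eqref{eq:region} gives
\[
|h_i|\le\zeta_r:=AVr^{1/4}e^{-r/2}\qquad(i\in S).
\]
Put $\nu_r=e^{-r/2}/k$. Comparing $(\lambda,x)$ with $(\lambda,x^*)$ in \eqref{eq:index} gives
\begin{equation}\label{eq:basic}
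\rho(x)+\nu_r(\#b-\#S)\le h\cdot(x-x^*).
\end{equation}

Consider first a move with $b=S$. Then $\rho(x)\le\zeta_r|x-x^*|$. By \eqref{eq:growth}, $|x-x^*|\le A_0\zeta_r\le p_*/4$ and $\rho(x)\le A_0\zeta_r^2$. The move is therefore a revision, and after it
\begin{equation}\label{eq:live}
\rho(Y^S)\le3e^rA_0\zeta_r^2\le AV^2\sqrt r ,
\end{equation}
whatever the previous value of this account was.

Consider next a move with $b\ne S$. Suppose that $U\subseteq D$ and $\epsilon\in(0,1/2]$ satisfy
\begin{equation}\label{eq:hyp}
h^+_{D\setminus U}\in(1-\epsilon)\Phi,\qquad
\frac{A_0\zeta_r^2}{2\epsilon}\le\nu_r,\qquad
e^{-r/2}\le\frac{\epsilon p_*^2}{4A_0}.
\end{equation}
We show that, with $A$ independent of $\epsilon$,
\begin{equation}\label{eq:key}
0<\rho(x)\le AV|x_U|/\epsilon .
\end{equation}
Positivity holds because $x\ne x^*$. Let $H=\max_ih_i^+$. The right side of \eqref{eq:basic} is at most
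\[
\zeta_r\sqrt{A_0\rho(x)}+(1-\epsilon)\rho(x)+H|x_U|
\le(1-\epsilon/2)\rho(x)+\nu_r+H|x_U| .
\]
If $b$ strictly contains $S$, the penalty in \eqref{eq:basic} absorbs $\nu_r$. Otherwise $b$ misses a member of $S$. Then $\rho(x)\ge p_*^2/A_0$, and so $\nu_r(1+\#S-\#b)\le e^{-r/2}\le\epsilon\rho(x)/4$. In both cases $\epsilon\rho(x)/4\le H|x_U|$.

If $|x_U|>\bar p/2$, then \eqref{eq:key} follows from $\rho(x)\le\Delta$. If $|x_U|\le\bar p/2$, compare $(\lambda,x)$ with $(\lambda,\bar x)$ in \eqref{eq:index}. Since $h_i\ge-V$ for all $i$,
\[
\bar pH-V-1-\Delta\le h\cdot x\le\zeta_r+\Delta+H\bar p/2 .
\]
Hence $H\le AV$, and \eqref{eq:key} is proved.

By \eqref{eq:phi0} and \eqref{eq:crude}, condition \eqref{eq:hyp} holds for $r\ge r_0$ with $\epsilon=1/2$ and $U=\{i\in D:s_i\le\ell_r\}$. By \eqref{eq:key}, every move with $b\ne S$ then has $x_U\ne0$, so it is a unit move. Combining \eqref{eq:count}, \eqref{eq:live} and \eqref{eq:key} gives
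\[
\Psi_r\le4\Delta e^{r_0}+AV^2\sqrt r+AV(\ell_r+1).
\]
This proves integrability.

For the limit, fix $\delta>0$. Define $\delta_1=\delta$ and $\delta_{l+1}=\min\{\delta_l,\delta\,\epsilon(\delta_l)\}$ for $l\le k+1$. In any move the sets $D_{\delta_1}\subseteq\dots\subseteq D_{\delta_{k+2}}$ cannot all be distinct, so $D_{\delta_l}=D_{\delta_{l+1}}$ for some $l\le k+1$. By \eqref{eq:inside}, apart from finitely many moves, condition \eqref{eq:hyp} holds with $\epsilon=\epsilon(\delta_l)$ and $U=D\setminus D_{\delta_{l+1}}$. Thus all but finitely many moves with $b\ne S$ satisfy
\[
\rho(x)\le\sum_{l=1}^{k+1}\frac{AV}{\epsilon(\delta_l)}\sum_{i\in D:\,W_i<\delta_{l+1}r}x_i .
\]
By \eqref{eq:count} and $\delta_{l+1}\le\delta\,\epsilon(\delta_l)$, their total loss in $r$ rounds is at most $AV\delta r+O(1)$. With \eqref{eq:live} this gives $\limsup_r\Psi_r/r\le AV\delta$, and $\delta$ is arbitrary.
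\end{proof}

\subsection{Proofs for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Fix rational vectors $\phi\ge0$ and $p>0$, rationals $a<a'$ and an integer $n_1$. Put $g_n(\mu)=\sum_{t\le n}\E_\mu\,\rho_{\mu+\phi}(x_t)$. Let $F$ be the measurable set of $\mu$ with $|\mu|\le n_1$ at which $z$ has a second-order expansion and
\[
\phi\in\Phi(\mu),\quad\nabla z(\mu)<p,\quad
\tfrac12\sum_i\sigma_i^2\partial_{ii}z(\mu)/p_i\ge a',\quad
g_n(\mu)\le a\log n\ \text{ for all }n\ge n_1 .
\]
We show that $\vol F=0$.

Fix $t$ and let $t_i=\lceil p_it\rceil$. Let $\omega$ consist of the first $t_i$ rewards of each bandit $i$ and the policy's randomization. Let $m$ be the vector of sample means in $\omega$, and put $\xi=\mu-m$. Under the measure $\mathbb M=d\mu\,\PP_\mu(d\omega)$, the triple formed by $m$, by $\xi$, and by the residuals with the randomization has a product law. Its first factor is Lebesgue measure, and its second is centred Normal with variances $\sigma_i^2/t_i$. Hence the reflection $\xi\mapsto-\xi$ preserves $\mathbb M$ and leaves $\omega$ unchanged.

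The event $\mathcal E_t=\{T_i(t-1)\le t_i\text{ for all }i\}$ is determined by $\omega$, and so is $x_t$ on this event. The set $\Omega_t=\mathcal E_t\cap\{m,\,m+\xi,\,m-\xi\in F\}$ is invariant under the reflection. On $\Omega_t$, adding $\phi$ to any of these three points leaves $z$ unchanged. Therefore
\[
\rho_{m+\xi+\phi}(x_t)+\rho_{m-\xi+\phi}(x_t)\ge d_t:=z(m+\xi)+z(m-\xi)-2z(m)\ge0 .
\]
Since the loss is nonnegative everywhere,
\[
\int_F\E_\mu\,\rho_{\mu+\phi}(x_t)\,d\mu\ge\frac12\int_{\Omega_t}d_t\,d\mathbb M ,
\]
and the right side does not depend on $n$.

For $\mu\in F$ the optimal solution is unique, so the w-UF property gives $T(t)/t\to\nabla z(\mu)<p$ in probability. Thus $\int_F\PP_\mu(\mathcal E_t^c)\,d\mu\to0$. Together with the continuity of translation in $L^1$, this shows that $\mathbb M(\{m\in F\}\setminus\Omega_t)\to0$.

Write $\xi_i=\sigma_i\chi_i/\sqrt{t_i}$ with independent standard Normal $\chi_i$. For $m\in F$,
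\[
t\,d_t\to\sum_{i,l}\partial_{il}z(m)\,\sigma_i\sigma_l\chi_i\chi_l/\sqrt{p_ip_l},
\]
and the limit has mean at least $2a'$. Truncate $td_t$ at a constant, apply bounded convergence, and let the constant grow. This gives $\liminf_t\frac t2\int_{\Omega_t}d_t\,d\mathbb M\ge a'\vol F$. Summing over $t\le n$, we find $\int_Fg_n\ge(a'\vol F-o(1))\log n$. Since $g_n\le a\log n$ on $F$, it follows that $\vol F=0$.

There are countably many sets $F$. Letting $p$ decrease to $\nabla z(\mu)$, we conclude that for almost every $\mu$ and every rational $\phi\in\Phi(\mu)$,
\[
\limsup_ng_n(\mu)/\log n\ge\Gamma(\mu).
\]
For such $\phi$ we have $\rho(y)=\phi\cdot y+\rho_{\mu+\phi}(y)$, and hence
\[
R_\pi(\theta,n)=\phi\cdot\E_\theta T_D(n)+g_n(\mu)+o(\log n).
\]
We may assume that $R_\pi(\theta,n)=O(\log n)$, so that $\E_\theta T_D(n)/\log n$ is bounded. Let $\phi^*$ attain the maximum in Lemma~\ref{lem:dual}(i), and choose a rational $\phi$ with $(1-\delta)\phi^*\le\phi\le\phi^*$. Theorem~\ref{th:lb} gives $\liminf_n\phi\cdot\E_\theta T_D(n)/\log n\ge(1-\delta)M^*(\theta)$. Let $\delta\to0$.
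\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cantor}]
Let $\psi$ be the Cantor function and put $f(v)=\frac14(1+\int_0^v\psi)$. Take $J=[0,1]$, with $(c^1_v,c^2_v,c^3_v)=(0,1,v)$ and $c^0_v=f(v)$. Then \eqref{eq:slater} holds with $\gamma=1/4$. For the means $\mu^v=(0,1,v)$, constraint $v$ gives $z(\mu^v)\le f(v)$. Equality is attained at $x_2=f(v)-vf'(v)$ and $x_3=f'(v)$. These two numbers lie in $[0,1/4]$, and they satisfy every constraint because $f$ is convex.

Suppose the claim fails for some policy, and write $R(v,n)$ for its regret at $\mu^v$. This is continuous in $v$, so the closed sets $\{v:R(v,n)\le n^{1/6}\text{ for all }n\ge n_1\}$ cover the Cantor set. By Baire's theorem one of them contains a nonempty relatively open part of the Cantor set. For every large $l$ it thus contains both endpoints $v$ and $v'=v+3^{-l}$ of an interval of the $l$-th stage of the construction.

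Take $n=9^l$. By Pinsker's inequality, the laws of the history under $\mu^v$ and $\mu^{v'}$ are within total variation distance $1/2$. By self-similarity there is $c'>0$, independent of $l$, such that
\[
\rho_{\mu^v}(T(n))+\rho_{\mu^{v'}}(T(n))\ge n\big[f(v)+f(v')-2f(\tfrac{v+v'}2)\big]=c'n6^{-l}.
\]
Therefore $2\cdot3^{l/3}\ge R(v,n)+R(v',n)\ge\frac{c'}2(3/2)^l$. This fails for large $l$, because $3^{1/3}<3/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $a^i_j=(c^i_j-c^1_j)/(c^0_j-c^1_j)\ge0$, so that the constraints on $P$ read $\sum_{i\ge2}a^i_jx_i\le1$. For $i\ge2$ put $p_i=\max_{x\in P}x_i=1/\max\{1,\max_ja^i_j\}$. Then $\sum_{i\ge2}x_i/p_i\le L+1$ on $P$. By the Cauchy--Schwarz inequality, $(\kappa-1)^2\le(L+1)\sum_{i\ge2}p_i$. Hence
\[
\epsilon:=\frac{L+1}{\sum_{i\ge2}p_i}\le\Big(\frac{L+1}{\kappa-1}\Big)^2\le\frac14 .
\]
When all means are zero, $\sum_{i\ge2}\E T_i(n)/p_i\le n\epsilon\sum_{i\ge2}p_i$. So some $i\ge2$ has $\E T_i(n)\le n\epsilon p_i^2$.

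Raise the mean of this bandit to $v=1/(2p_i\sqrt{n\epsilon})$, which is at most $1$ for large $n$. The divergence between the two laws of the history is at most $1/8$, so their total variation distance is at most $1/4$. The variable $T_i(n)/(np_i)$ lies in $[0,1]$. Its mean is at most $1/4$ before the change, and therefore at most $1/2$ after it. The regret after the change is thus at least
\[
\frac{vnp_i}{2}=\frac14\sqrt{n/\epsilon}\ge\frac{\kappa-1}{4(L+1)}\sqrt n .\qedhere
\]
\end{proof}

\end{document}
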